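\documentclass{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\im}{\mathrm{Im}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\Reach}{\mathrm{Reach}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\col}{\mathrm{col}}

\begin{document}

\begin{abstract}
In this paper we give a short proof of the geometric characterization of
stochastic bisimulation due to Pola, Manes, van der Schaft and Di Benedetto.
Their result concerns total subspace relations between two discrete--time
linear control systems driven by possibly degenerate Gaussian white noise.
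Sufficiency follows because the two systems project onto the same recursion.
Necessity follows by applying the definition to the whole state space, to
cylinders, and to the complement of a ball. The proof also shows that
invariance of the relation, a hypothesis in the original statement, is a
necessary condition.
\end{abstract}

\title[Geometric Conditions for Stochastic Bisimulation]{A Short Proof of the
Geometric Conditions for Bisimulation of Discrete--Time Stochastic Linear
Control Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\section{Introduction} \label{sec1}

Bisimulation originated in computer science \cite{Milner,Park} as a criterion
for when one model of computation can stand in for another. It allows a large
model to be analyzed through a smaller one, and for this reason it has been
carried over to many other settings. Three lines of work are relevant here:
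\begin{itemize}
\item exact bisimulation of nonstochastic linear control systems, which is
described by invariant subspaces \cite{Pappas,Schaft};
\item exact bisimulation of probabilistic chains and labelled Markov processes,
which is described by the probabilities of sets closed under the relation
\cite{LarsenSkou,DDLP};
\item approximate relations between stochastic systems, which bound the
discrepancy between their outputs \cite{Julius,Haesaert}.
\end{itemize}

Pola, Manes, van der Schaft and Di Benedetto \cite{PMSD} joined the first two
lines by defining stochastic bisimulation for discrete--time linear control
systems with possibly degenerate Gaussian noise; see also the conference paper
\cite{PMSD15} and the journal paper \cite{PMSD18}. Their main result
\cite[Theorem 4.11]{PMSD} deals with two systems having the same output noise
covariance, and with a total subspace relation that is invariant under the two
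state matrices. It says that such a relation is a stochastic bisimulation
exactly when five linear algebraic conditions hold. The proof in \cite{PMSD}
rests on three technical lemmas, on the mean and two--time covariance functions
of the projected states, and on a separate theorem about external behavior. We
know of no proof by other authors.\footnote{All numbers of statements, and all
comments on them, refer to the arXiv text \cite{PMSD} of November 2016. We have
not been able to compare it with the full texts of \cite{PMSD15,PMSD18}.}

We prove the theorem directly from the definition. For sufficiency, we write
the two projected systems as one recursion, so that nothing has to be computed
along trajectories. For necessity, we first apply the definition to the whole
state space. This gives an event of probability one, and the probabilities
needed afterwards can be read off from it. Means and covariances are compared
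only for the output at time $0$ and the projected state at time $1$. The
statement obtained is slightly stronger than the original: the relation is
still a total subspace, but its invariance and the equality of the output noise
covariances are now part of the equivalence.

Section \ref{sec2} fixes the notation, and Section \ref{sec3} recalls the
systems and the definition of bisimulation. The theorem is stated and proved in
Section \ref{sec4}, and applied to quotient systems in Section \ref{sec5}.
Section \ref{sec6} compares the argument with earlier work and says which ideas
are borrowed. Section \ref{sec7} concludes.

\section{Notation and preliminary definitions} \label{sec2}

For a relation $\Rcal\subseteq\Real^{n_1}\times\Real^{n_2}$ and a set
$X\subseteq\Real^{n_1}$, we write $\Rcal(X)$ for the set of points of
$\Real^{n_2}$ related to some point of $X$. The set $\Rcal^{-1}(X)$ is defined
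symmetrically for $X\subseteq\Real^{n_2}$. We call $\Rcal$ total if every point
of either space is related to some point of the other. For a matrix $M$, the
sets $MX$ and $M^{-1}X$ are the image and the preimage of $X$. The symbols
$\diag$ and $\col$ denote block--diagonal and vertical stacking, and
$\mathbb{N}=\{0,1,2,\dots\}$.

Measurable sets are Borel sets. The support $\supp(v)$ of a random vector $v$
consists of the points all of whose neighborhoods have positive probability. We
write $v_1\sim v_2$ when two random vectors have the same law, or when two
processes have the same finite--dimensional laws. The normal law with mean
$\mu$ and possibly singular covariance $\Psi$ is $\Ncal(\mu,\Psi)$.

\section{Equivalence notion} \label{sec3}

For $i=1,2$ and $t\in\mathbb{N}$ consider
\begin{equation} \label{eq:sys}
\Sigma_i:\left\{
\begin{aligned}
x_i(t+1)&=A_ix_i(t)+B_iu(t)+G_iw_i(t),\qquad x_i(0)=x_i^0,\\
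y_i(t)&=C_ix_i(t)+\nu_i(t),
\end{aligned}\right.
\end{equation}
with state $x_i(t)\in\Real^{n_i}$, deterministic input $u(t)\in\Real^m$ and
output $y_i(t)\in\Real^p$. For each $i$, the disturbances
$w_i(t)\sim\Ncal(\mu_i,I_{l_i})$ and $\nu_i(t)\sim\Ncal(0,\Psi_i)$,
$t\in\mathbb{N}$, are all independent. No rank condition is placed on $G_i$ or
$\Psi_i$. We regard $x_i^0$ as fixed, which is the same as conditioning on an
initial state independent of the noise, as is done in \cite{PMSD}.

Put $\Reach_t(A,G)=[\,G\ \ AG\ \cdots\ A^{t-1}G\,]$, with image $\{0\}$ when
$t=0$, and let
\[
\Gcal_i=\im\big(\Reach_{n_i}(A_i,G_i)\big)
\]
be the subspace reachable from the noise. Solving \eqref{eq:sys} gives
\[
x_i(t)=d_i(t)+\Reach_t(A_i,G_i)\,\col\big(w_i(t-1),\dots,w_i(0)\big)
\]
with $d_i(t)$ deterministic. The stacked noise vector has full support, so
$x_i(t)$ takes all its values in the affine subspace
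\begin{equation} \label{eq:supp}
S_i(t):=\supp(x_i(t))=d_i(t)+\im\big(\Reach_t(A_i,G_i)\big)
\subseteq d_i(t)+\Gcal_i .
\end{equation}
The inclusion comes from the Cayley--Hamilton theorem, and it is an equality
for $t=n_i$.

\begin{definition}[{\cite[Definition 3.6]{PMSD}}] \label{def:bis}
A subspace $\Rcal\subseteq\Real^{n_1}\times\Real^{n_2}$ is a \emph{stochastic
bisimulation relation} between $\Sigma_1$ and $\Sigma_2$ if, whenever
$(x_1^0,x_2^0)\in\Rcal$ and the two systems receive the same input:
\begin{itemize}
\item[(i)] for all $t\in\mathbb{N}$ and all measurable
$X\subseteq\Rcal^{-1}(\Real^{n_2})$,
\[
\Prob\big(x_1(t)\in X\big)=\Prob\big(x_2(t)\in\Rcal(X\cap S_1(t))\big);
\]
\item[(ii)] for all $t\in\mathbb{N}$ and all measurable
$X\subseteq\Rcal(\Real^{n_1})$,
\[
\Prob\big(x_2(t)\in X\big)=\Prob\big(x_1(t)\in\Rcal^{-1}(X\cap S_2(t))\big);
\]
\item[(iii)] the output processes satisfy $y_1\sim y_2$.
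\end{itemize}
\end{definition}

\section{Geometric conditions} \label{sec4}

Every subspace of $\Real^{n_1}\times\Real^{n_2}$ can be written as
\begin{equation} \label{eq:R}
\Rcal=\ker[\,R_1\ \ {-R_2}\,]=\{(x_1,x_2)\mid R_1x_1=R_2x_2\},
\qquad R_i\in\Real^{r\times n_i}.
\end{equation}
Define the projected states $z_i(t)=R_ix_i(t)$. A point $x_2$ belongs to
$\Rcal(Y)$ exactly when $R_2x_2\in R_1Y$, so the identity in (i) reads
\begin{equation} \label{eq:star}
\Prob\big(x_1(t)\in X\big)=\Prob\big(z_2(t)\in R_1(X\cap S_1(t))\big).
\end{equation}

\begin{theorem} \label{thm:main}
Let $\Sigma_1$, $\Sigma_2$ be as in \eqref{eq:sys}, and let $\Rcal$ as in
\eqref{eq:R} be total. Then $\Rcal$ is a stochastic bisimulation relation
between $\Sigma_1$ and $\Sigma_2$ if and only if $\Psi_1=\Psi_2$ and
\[
\begin{array}{ll}
(h_0) & \diag(A_1,A_2)\,\Rcal\subseteq\Rcal,\\[2pt]
(h_1) & R_1B_1=R_2B_2,\\[2pt]
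(h_2) & R_1G_1\mu_1=R_2G_2\mu_2,\\[2pt]
(h_3) & R_1G_1G_1^TR_1^T=R_2G_2G_2^TR_2^T,\\[2pt]
(h_4) & \Rcal\subseteq\ker[\,C_1\ \ {-C_2}\,],\\[2pt]
(h_5) & \Gcal_i\cap\ker(R_i)=\{0\},\quad i=1,2.
\end{array}
\]
\end{theorem}

Theorem 4.11 of \cite{PMSD} is the case in which $\Psi_1=\Psi_2$ and $(h_0)$
are assumed from the start.

\begin{proof}
(Sufficiency) By $(h_0)$ and $(h_4)$, the matrices $[\,R_1A_1\ \ {-R_2A_2}\,]$
and $[\,C_1\ \ {-C_2}\,]$ vanish on the kernel of $[\,R_1\ \ {-R_2}\,]$, so they
are left multiples of this matrix. Thus $R_iA_i=FR_i$ and $C_i=HR_i$ with $F$
and $H$ independent of $i$, and
\begin{equation} \label{eq:common}
z_i(t+1)=Fz_i(t)+R_iB_iu(t)+R_iG_iw_i(t),\qquad y_i(t)=Hz_i(t)+\nu_i(t).
\end{equation}
For $(x_1^0,x_2^0)\in\Rcal$ this is the same recursion for $i=1$ and $i=2$. The
initial values $R_ix_i^0$ agree, the input terms agree by $(h_1)$, and the
noise sequences $(R_iG_iw_i,\nu_i)$ have the same law by $(h_2)$, $(h_3)$,
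$\Psi_1=\Psi_2$ and independence. Hence $z_1\sim z_2$ and $y_1\sim y_2$, and
the latter is (iii).

By \eqref{eq:supp} and $(h_5)$, $R_1$ is injective on the affine subspace
$S_1(t)$. It therefore maps measurable subsets of $S_1(t)$ to measurable sets,
and
\[
x_1(t)\in X\iff z_1(t)\in R_1(X\cap S_1(t)).
\]
Since $z_1(t)\sim z_2(t)$, this gives \eqref{eq:star}, that is, (i). Exchanging
the indices gives (ii).

\smallskip
(Necessity) Fix a pair $(x_1^0,x_2^0)\in\Rcal$, an input and a time $t$, and
write $S=S_1(t)$. Since $\Rcal$ is total, \eqref{eq:star} holds for every
measurable $X\subseteq\Real^{n_1}$. We make three choices of $X$.

\emph{The whole space.} For $X=\Real^{n_1}$ we get
\begin{equation} \label{eq:one}
\Prob\big(z_2(t)\in R_1S\big)=1.
\end{equation}

\emph{A cylinder.} For $X=R_1^{-1}Q$ with $Q\subseteq\Real^r$ measurable, we
have $R_1(X\cap S)=Q\cap R_1S$. By \eqref{eq:one}, identity \eqref{eq:star}
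becomes $\Prob(z_1(t)\in Q)=\Prob(z_2(t)\in Q)$. Together with (iii), this shows
that neither of the laws
\begin{align*}
z_i(1)&\sim\Ncal\big(R_iA_ix_i^0+R_iB_iu(0)+R_iG_i\mu_i,\
R_iG_iG_i^TR_i^T\big),\\
y_i(0)&\sim\Ncal\big(C_ix_i^0,\ \Psi_i\big)
\end{align*}
depends on $i$. The covariances give $(h_3)$ and $\Psi_1=\Psi_2$, and the means
of $y_i(0)$ give $(h_4)$. The means of $z_i(1)$ are affine functions of
$(x_1^0,x_2^0)\in\Rcal$ and $u(0)\in\Real^m$. Equating their state terms, input
terms and constant terms gives $(h_0)$, $(h_1)$ and $(h_2)$, respectively.

\emph{The complement of a ball.} Take $t=n_1$, so that $S$ is a translate of
$\Gcal_1$, and suppose that $0\neq k\in\Gcal_1\cap\ker(R_1)$. Let $X$ be the
complement of a ball that contains $x_1(t)$ with positive probability. For each
$s\in S$, the line $s+\Real k$ lies in $S$, is mapped by $R_1$ to the point
$R_1s$, and leaves the ball. Hence $R_1(X\cap S)=R_1S$. By \eqref{eq:one}, the
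right side of \eqref{eq:star} equals $1$, while the left side is less than $1$.
This contradiction proves $(h_5)$ for $i=1$. The case $i=2$ follows in the same
way from (ii).
\end{proof}

\begin{remark} \label{rem:inv}
The necessity of $(h_0)$ corrects \cite[Remark 4.12]{PMSD}. That remark asserts
that $(h_0)$ is not necessary, on the ground that a total subspace of a
stochastic bisimulation relation is again such a relation. This inheritance can
fail. Take scalar systems with $A_1=1$, $A_2=2$ and $B_i=G_i=C_i=\Psi_i=0$. The
relation $\Real\times\Real$ is a stochastic bisimulation relation, by Theorem
\ref{thm:main} with $R_1=R_2=0$. The diagonal is a total subspace of it. For
the diagonal, however, the two sides of (i) are $1$ and $0$ when
$x_1^0=x_2^0=1$, $t=1$ and $X=\{1\}$.
\end{remark}

\begin{remark} \label{rem:nongauss}
The proof makes little use of normality. Keep the independence assumptions, but
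let the $w_i(t)$ have any common law with support $\Real^{l_i}$, and let the
$\nu_i(t)$ have any common law. Then Theorem \ref{thm:main} holds with $(h_2)$,
$(h_3)$ and $\Psi_1=\Psi_2$ replaced by
\begin{equation} \label{eq:laws}
R_1G_1w_1(0)\sim R_2G_2w_2(0),\qquad \nu_1(0)\sim\nu_2(0).
\end{equation}
Indeed, \eqref{eq:supp} is still valid, and only the comparison of moments in
the cylinder step has to change. With zero initial states and input,
$z_1(1)\sim z_2(1)$ and $y_1(0)\sim y_2(0)$ give \eqref{eq:laws}. With general
data they then give $(h_0)$, $(h_1)$ and $(h_4)$, because no probability law is
invariant under translation by a vector $a\neq0$. Such a law would give equal
mass to the slabs $\{z\mid j\le a^Tz/\|a\|^2<j+1\}$, $j\in\mathbb{Z}$, which
partition the space.
\end{remark}

\section{Model Reduction} \label{sec5}

Recursion \eqref{eq:common} is itself the reduced model. This recovers
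\cite[Proposition 5.2 and Theorem 5.5]{PMSD} without a change of coordinates.
The necessity part of that proposition is argued in \cite{PMSD} from $(h_0)$,
which is not among its hypotheses; Theorem \ref{thm:main} supplies it.

\begin{corollary} \label{cor:red}
Let $\Sigma$ be a system as in \eqref{eq:sys}, with data $(A,B,G,C,\mu,\Psi)$,
state dimension $n$ and noise--reachable subspace $\Gcal$. Let
$R\in\Real^{r\times n}$ have rank $r$. Then $\ker[\,R\ \ {-R}\,]$ is a
stochastic bisimulation relation between $\Sigma$ and itself if and only if
\begin{equation} \label{eq:red}
A\ker(R)\subseteq\ker(R)\subseteq\ker(C),\qquad \Gcal\cap\ker(R)=\{0\}.
\end{equation}
In this case $RA=FR$ and $C=HR$ for some $F$ and $H$, and
$\ker[\,R\ \ {-I_r}\,]$ is a total stochastic bisimulation relation between
$\Sigma$ and the $r$--dimensional system with data $(F,RB,RG,H,\mu,\Psi)$.
\end{corollary}

\begin{proof}
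Both relations are total, so Theorem \ref{thm:main} applies. (Sufficiency) By
\eqref{eq:red}, $RA$ and $C$ vanish on $\ker(R)$, which gives $F$ and $H$. These
factorizations imply $(h_0)$ and $(h_4)$ for both relations. Conditions
$(h_1)$--$(h_3)$ hold identically, and $(h_5)$ is the last part of
\eqref{eq:red}. (Necessity) Apply $(h_0)$ and $(h_4)$ to the pairs $(k,0)$ with
$k\in\ker(R)$, and use $(h_5)$.
\end{proof}

\section{Connection with Related Literature} \label{sec6}

\textit{The original proof.} Definition \ref{def:bis} and conditions
$(h_0)$--$(h_5)$ are due to \cite{PMSD}, and so are several ideas kept above.
Cylinders are used as test sets in \cite[Lemma 4.3]{PMSD}, and injectivity on
the support is the idea of \cite[Lemma 4.4]{PMSD}. The original proof also
reads $(h_1)$--$(h_3)$ at time $1$, and derives $(h_5)$ from two sets with equal
images and unequal probabilities. The necessity of $\Psi_1=\Psi_2$ is contained
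in \cite[Proposition 4.5]{PMSD}. The present proof is simpler in four places.
\begin{itemize}
\item In \cite{PMSD}, $z_1\sim z_2$ is proved by matching mean functions and
two--time covariance functions. For this, each of $(h_0)$--$(h_3)$ is extended
to all powers of $A_1$ and $A_2$, and $(h_3)$ is first converted into a
factorization of $R_2G_2$ through $R_1G_1$. Recursion \eqref{eq:common}
replaces all of this and yields $y_1\sim y_2$ at the same time.
\item The set identities of \cite[Lemma 4.2]{PMSD}, and the chain of equalities
of probabilities built on them, are not needed once (i) is written as
\eqref{eq:star}.
\item In \cite{PMSD}, $z_1(t)\sim z_2(t)$ is derived from two opposite
inequalities, and $(h_5)$ from a set and its thickening along $\ker(R_1)$, which
are asserted to exist with different probabilities. Here both follow from
\eqref{eq:one}, and the argument for $(h_5)$ comes down to the fact that a ball
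contains no line.
\item In \cite{PMSD}, $(h_4)$ is deduced from the characterization of
equivalent external behavior \cite[Theorem 4.7]{PMSD}. Here it is the equality
of the mean outputs at time $0$.
\end{itemize}

\medskip
\textit{Common quotients.} Comparing two systems through a common quotient is a
standard idea. It goes back to lumpability of Markov chains \cite{KemenySnell},
underlies reduction by bisimulation for linear systems \cite{Pappas,Schaft},
and is developed for labelled Markov processes, in the language of cospans, in
\cite{DDLP}. Gaussian laws restricted to cylinders are studied by Willems
\cite{Willems}, and Stein and Samuelson \cite{SteinSamuelson} treat them
together with kernel representations such as \eqref{eq:R}. In \cite{PMSD},
quotient systems appear after the main theorem, as an application of it. Our
sufficiency argument forms the quotient first.

\section{Conclusions and outlook} \label{sec7}

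We gave a direct proof of the characterization of total stochastic bisimulation
relations between discrete--time Gaussian linear control systems, with
invariance derived instead of assumed. The proof separates the roles of the
conditions. Conditions $(h_0)$--$(h_4)$ and $\Psi_1=\Psi_2$ provide a common
quotient system, and $(h_5)$ makes the projection onto it injective on the
support of the state. By Remark \ref{rem:nongauss}, the argument extends to
non--Gaussian state disturbances with full support. For bounded disturbances
the support of the state contains no line, so the last step of the proof does
not apply, and we leave that case open.

\end{document}
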